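\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{center}
{\LARGE\bf A covariance maximal inequality for\\[4pt] dependent random variables and its sharpness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For integrable random variables with an arbitrary joint law, we bound the maximum of the centred partial sums by means of tails and truncated covariances. The inequality is non-asymptotic, has no side conditions, and also controls the number of large fluctuations. For $n$ summands and a level $x$, it is optimal up to absolute constants for every common marginal $X$ with median zero and $|X|\le x\le n\E|X|/4$, and every quasi-concave bound on the standard deviations of the truncated sums that dominates the diagonal contribution. For pairwise positively quadrant dependent sequences dominated by an $\mathscr{L}_p$ variable, $1<p<2$, we show that Louhichi's covariance condition gives the Marcinkiewicz--Zygmund strong law once a factor $\log^2n$ is inserted, and that no factor of smaller order suffices.
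\end{abstract}

\section{Introduction}

Kolmogorov's inequality bounds the probability that some partial sum of independent centred random variables leaves $[-x,x]$ by $x^{-2}$ times the variance of the last sum. It survives under association \cite{NW}. Assumptions on pairs of variables are not enough for it, even up to a constant: see \cite{Menshov} for orthogonal summands and \cite{Narayanan} for pairwise independent signs.

Rio \cite{Rio} nevertheless proved the Marcinkiewicz--Zygmund strong law of large numbers (SLLN) for pairwise independent, identically distributed variables. His argument is a dyadic chaining in which the truncation level decreases with the length of the blocks. Th\`anh \cite{Thanh20,Thanh24} extended it to regularly varying normings and to random fields whose monotone transforms satisfy a Rosenthal-type bound. The work closest to ours is by Lita da Silva \cite[Theorem 1]{Lita}, who obtained in this way a maximal inequality with no dependence assumption, expressed through truncated covariances. That inequality holds for large $n$, under a negligibility condition on the tails in each block, and it involves an auxiliary array of weights. It yields the SLLN with norming $n^{1/p}$, $1<p<2$, for pairwise positively quadrant dependent (PQD) sequences dominated by an $\mathscr L_p$ variable, provided that
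\begin{equation}\label{eq:old}
\sum_{1\le i<j<\infty}\ \sum_{n=j}^{\infty}n^{-1-2/\alpha}\,G_{ij}(n^{1/p})<\infty
\end{equation}
for some $p<\alpha<2$. Here $G_{ij}(t)$ is the covariance of $X_i$ and $X_j$ after truncation at level $t$. For associated sequences, Louhichi \cite{Louhichi} needs \eqref{eq:old} only with $\alpha=p$.

We ask how much tails and truncated covariances really say about the maximum. Theorem~\ref{thm:main} is an inequality for all integrable random variables, all $n$ and all levels $x$, with no side condition and no weights. Theorem~\ref{thm:opt} gives a matching lower bound for identically distributed summands. It holds separately for each marginal with median zero and $|X|\le x\le n\E|X|/4$, and for each quasi-concave bound on the truncated standard deviations that dominates the diagonal terms. We know of no earlier two-sided estimate of this kind.

The same arguments give a stronger form of \cite[Theorem 1]{Lita} in its own terms (Corollary~\ref{cor:blocks}) and a $p$-variation inequality for $1<p<2$ (Corollary~\ref{cor:var}). For identically distributed pairwise PQD sequences, under a moment condition and a regularity condition on the norming, they give an exact series test on the growth of the covariances (Theorem~\ref{thm:test}). In particular, $n^{-1-2/\alpha}$ in \eqref{eq:old} can be replaced by $n^{-1-2/p}\log^2n$ and by nothing of smaller order. Thus $\alpha=p$ is not allowed, and Louhichi's theorem does not extend to pairwise PQD sequences.

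The upper bound starts from Rio's decomposition. Choosing partitions according to the expectations of the summands is an idea found in Schmidt \cite{Schmidt} and in chaining with brackets \cite{Ossiander}. The lower bound uses a ternary form of Menshov's example; triadic constructions of this type appear in Paszkiewicz \cite{Paszkiewicz}, and the superposition of several scales goes back to Tandori \cite{Tandori}. As in Narayanan \cite{Narayanan}, the example serves as a random bias for conditionally independent variables.

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a^{\pm}=(\pm a)\vee0$, $I_A$ for the indicator of $A$, and $\|\cdot\|_2$ for the norm of $\mathscr L_2$. Throughout,
\[
S_m=\sum_{i=1}^m(X_i-\E X_i),\qquad S_0=0 .
\]
The letters $c,C$ denote positive constants which may change from line to line. In Section~2 they are absolute unless a parameter is displayed.

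\section{Maximal inequality}

For $0\le s\le t$ let $g_t(u)=(u\wedge t)\vee(-t)$ and $h_{s,t}=|g_t-g_s|=|g_t|-|g_s|$. Given integrable $X_1,\dots,X_n$, put
\begin{gather*}
\Delta_{ij}(u,v)=\Prob\{X_i>u,X_j>v\}-\Prob\{X_i>u\}\Prob\{X_j>v\},\\
G_{ij}(t)=\Cov\big(g_t(X_i),g_t(X_j)\big),\qquad H_{ij}(s,t)=\Cov\big(h_{s,t}(X_i),h_{s,t}(X_j)\big),\\
Q_{ij}(t)=\Cov\big(g_t^+(X_i),g_t^+(X_j)\big)+\Cov\big(g_t^-(X_i),g_t^-(X_j)\big),\qquad Q^*_{ij}(t)=\sup_{0\le s\le t}Q_{ij}(s).
\end{gather*}
By Hoeffding's identity \cite{Lehmann}, $G_{ij}(t)$ is the integral of $\Delta_{ij}$ over $[-t,t]^2$, and $Q_{ij}(t)$ is its integral over $[0,t]^2\cup[-t,0]^2$. The variables are \emph{pairwise PQD} if $\Delta_{ij}\ge0$ for all $i\ne j$, and then $0\le Q_{ij}^*\le G_{ij}$. They are \emph{pairwise negatively quadrant dependent} (NQD) if $\Delta_{ij}\le0$ for all $i\neq j$, and then $Q_{ij}^*=0$.

Dependence is measured by the function $\sigma\ge0$ defined by
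\[
\sigma(t,\ell)^2=\sup_{0\le s\le t}\ \max_{\mathcal B}\ \sum_{B\in\mathcal B}\ \sum_{i,j\in B}Q_{ij}(s),\qquad t\ge0,\ \ell>0,
\]
where $\mathcal B$ runs over the families of disjoint intervals of $\{1,\dots,n\}$ having at most $\lceil\ell\rceil$ elements each. The innermost sum is the variance of $\sum_{i\in B}g_s^+(X_i)$ plus that of $\sum_{i\in B}g_s^-(X_i)$. The function $\sigma$ is nondecreasing in both arguments, and
\begin{equation}\label{eq:sigma}
\sigma(t,\ell)^2\le\sum_{i=1}^n\E g_t(X_i)^2+2\sum_{0<j-i<\ell}Q_{ij}^*(t).
\end{equation}
Tails are measured by
\[
M(t)=\sum_{i=1}^n\E(|X_i|-t)^+,\qquad \tau(y)=\min\{t\ge0:M(t)\le y\}\quad(y>0).
\]
Finally, let $S^L_m=\sum_{i\le m}[g_L(X_i)-\E g_L(X_i)]$ for $0\le m\le n$. For a real function $z$ on a subset of $[0,n]$ and $d\ge0$, set
\[
W_d(z)=\sup_{s_0<s_1<\dots}\Big(\sum_l\big[(|z(s_l)-z(s_{l-1})|-d)^+\big]^2\Big)^{1/2},
\]
the supremum being over finite sequences. If $z$ has $N$ increments of modulus above $2d$ on non-overlapping intervals, then $Nd^2\le W_d(z)^2$.

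\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be integrable random variables and $x,L>0$. Put $L_0=L$, $L_k=L\wedge\tau(2^kx)$ for $k\ge1$, and
\[
J(x,L)=\sum_{k\ge0}\sigma(L_k,2^{-k}n).
\]
Then, with an absolute constant $C$,
\begin{equation}\label{eq:W}
\E\,W_{x/3}(S^L)^2\le C\,J(x,L)^2
\end{equation}
and
\begin{equation}\label{eq:main}
\Prob\Big\{\max_{1\le m\le n}|S_m|>x\Big\}\le\frac{6M(L)}{x}+\frac{C\,J(x,L)^2}{x^2}.
\end{equation}
If $M(L)\le x/3$, the term $6M(L)/x$ may be replaced by $\sum_{i=1}^n\Prob\{|X_i|>L\}$.
\end{theorem}

The sum defining $J$ is finite, because $L_k=0$ as soon as $k\ge1$ and $2^kx\ge\sum_i\E|X_i|$.

We first carry out the chaining along arbitrary grids. For a bounded Borel function $f$, let $Z_f$ be the piecewise linear interpolation on $[0,n]$ of $m\mapsto\sum_{i\le m}[f(X_i)-\E f(X_i)]$. Consider any levels $L=L_0\ge\dots\ge L_K\ge L_{K+1}=0$ and finite sets
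\[
\{0\}=T_{-1}\subset T_0\subset\dots\subset T_K\subset[0,n],\qquad n\in T_0 .
\]
A \emph{cell} of $T_k$ is an interval $[a,b]$ between consecutive points of $T_k$. Write $\pi_k(s)=\max(T_k\cap[0,s])$ and $h_k=h_{L_{k+1},L_k}$, and let $\mu_k$ be the measure with density $\E h_k(X_i)$ on $(i-1,i]$. With $[a,b]$ running over the cells of $T_k$, define
\begin{gather*}
\alpha_k^2=\sum_{s\in T_k}\E\big[Z_{g_{L_k}}(s)-Z_{g_{L_k}}(\pi_{k-1}(s))\big]^2,\\
\beta_k^2=\sum_{[a,b]}\E\big[Z_{h_k}(b)-Z_{h_k}(a)\big]^2,\qquad d_k=\max_{[a,b]}\mu_k([a,b]).
\end{gather*}

\begin{lemma}\label{lem:chain}
With $d=4\sum_{k=0}^Kd_k$, we have
\[
\|W_d(S^L)\|_2\le3\sum_{k=0}^K(\alpha_k+\beta_k).
\]
If $T_K\supset\{0,1,\dots,n\}$, then $\beta_K$ and $d_K$ may be replaced by $0$. If $T_0=\{0,n\}$ and $S^L$ is restricted to $m<n$, then $\alpha_0$ may be replaced by $0$.
\end{lemma}

\begin{proof}
Let $f_k=g_{L_k}-g_{L_{k+1}}$, so that $g_L=\sum_kf_k$ and $|f_k|=h_k$. Put
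\[
A_k(s)=Z_{g_{L_k}}(\pi_k(s))-Z_{g_{L_k}}(\pi_{k-1}(s)),\qquad B_k(s)=Z_{f_k}(s)-Z_{f_k}(\pi_k(s)).
\]
Summation by parts gives $\sum_kZ_{f_k}(\pi_k(s))=\sum_kA_k(s)$. Hence $Z_{g_L}=\sum_{k=0}^K(A_k+B_k)$.

We have $A_k=A_k\circ\pi_k$. Along an increasing sequence, each value of $\pi_k$ occurs at most once at the left end, and at most once at the right end, of a nonzero increment of $A_k$. Therefore $W_0(A_k)^2\le4\sum_{s\in T_k}A_k(s)^2$, and $\|W_0(A_k)\|_2\le2\alpha_k$.

For a cell $[a,b]$ of $T_k$ let $D_{ab}=|Z_{h_k}(b)-Z_{h_k}(a)|$. Since
\[
|f_k(X_i)-\E f_k(X_i)|\le[h_k(X_i)-\E h_k(X_i)]+2\E h_k(X_i),
\]
the total variation of $Z_{f_k}$ on $[a,b]$ is at most $D_{ab}+2d_k$. On this cell define $B_k'=B_kD_{ab}/(D_{ab}+2d_k)$, with $0/0=0$. Then $|B_k-B_k'|\le2d_k$. Also, $B_k'$ vanishes on $T_k$, and its total variation on $[a,b]$, including the jump at $b$, is at most $2D_{ab}$. An increment of $B_k'$ is the sum of at most two increments within cells, over subintervals of the original interval. So $W_0(B_k')^2\le8\sum_{[a,b]}D_{ab}^2$, and $\|W_0(B_k')\|_2\le3\beta_k$.

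Now $|Z_{g_L}-\sum_k(A_k+B_k')|\le d/2$ and $W_0$ is a seminorm, whence
\[
W_d(S^L)\le\sum_k[W_0(A_k)+W_0(B_k')].
\]
This proves the inequality. In the two special cases, $B_K$ and $A_0$ respectively vanish at all the points considered and can be left out of the decomposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the levels of the statement, and choose $K\ge0$ with $L_{K+1}=0$. If $L_{k+1}=L$, then $\mu_k=0$. Otherwise $\mu_k([0,n])\le M(L_{k+1})\le2^{k+1}x$. Hence the measure
\[
\nu(\mathrm ds)=\frac{\mathrm ds}{n}+\frac1x\sum_{k=0}^K4^{-k}\mu_k(\mathrm ds)
\]
has a positive density on $[0,n]$ and total mass at most $5$. Let $T_k$ divide $[0,n]$ into $120\cdot8^k$ cells of equal $\nu$-mass. These grids are nested, the cells of $T_k$ have length at most $2^{-k}n$, and $d_k\le2^{-k}x/24$. Thus $d\le x/3$.

The grid points need not be integers, but $Z_f(s)=\int_0^1Z_f(\lfloor s+y\rfloor)\dd y$. For fixed $y\in[0,1)$, the map $s\mapsto\lfloor s+y\rfloor$ turns the cells of $T_k$ into disjoint intervals of indices with at most $\lceil2^{-k}n\rceil$ elements. By Jensen's inequality, for every $t\le L_k$,
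\[
\sum_{[a,b]}\Big(\E\big[Z_{g_t^+}(b)-Z_{g_t^+}(a)\big]^2+\E\big[Z_{g_t^-}(b)-Z_{g_t^-}(a)\big]^2\Big)\le\sigma(L_k,2^{-k}n)^2 .
\]
Since $h_k=g_{L_k}^++g_{L_k}^--g_{L_{k+1}}^+-g_{L_{k+1}}^-$, we get $\beta_k\le2\sqrt2\,\sigma(L_k,2^{-k}n)$. Each increment in the definition of $\alpha_k$ spans at most $120$ cells of $T_k$, and each cell is used at most $120$ times. Since $g_t=g_t^+-g_t^-$, we get $\alpha_k\le120\sqrt2\,\sigma(L_k,2^{-k}n)$. Lemma~\ref{lem:chain} now gives \eqref{eq:W}.

If $\max_m|S_m^L|>2x/3$, then $W_{x/3}(S^L)>x/3$. This has probability at most $CJ(x,L)^2/x^2$. The total variation of $S-S^L$ has mean at most $2M(L)$, so Markov's inequality gives \eqref{eq:main}. If all $|X_i|\le L$, then $\max_m|S_m-S_m^L|\le M(L)$, which gives the last assertion.
\end{proof}

The function $\sigma$ involves a supremum over blocks and levels. If one prefers the fixed blocks and levels of \cite{Lita}, the same lemma gives the following.

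\begin{corollary}\label{cor:blocks}
Let $r\ge2$ and $N\ge1$ be integers, $n=r^N$, and $X_1,\dots,X_n$ integrable. Let $0<t_0\le\dots\le t_N$, and write $B(k,h,\ell)=\{hr^k+1,\dots,hr^k+\ell r^{k-1}\}$ for $0\le h<r^{N-k}$. If $x>0$ and
\begin{equation}\label{eq:side}
\sum_{k=1}^N\max_h\sum_{j\in B(k,h,r)}\E(|X_j|-t_{k-1})^+\le\frac x6,
\end{equation}
then
\[
\Prob\Big\{\max_{1\le m<n}|S_m|>x\Big\}\le\sum_{j=1}^{n-1}\Prob\{|X_j|>t_N\}+\frac{Cr}{x^2}\Big(\sum_{k=1}^N\sqrt{v_k}\Big)^2,
\]
where
\[
v_k=\sum_{j=1}^n\E g_{t_k}(X_j)^2+\max_{1\le\ell<r}\sum_h\Bigg[\sum_{\substack{i,j\in B(k,h,\ell)\\ i<j}}G_{ij}(t_{k-1})\Bigg]^++\sum_h\Bigg[\sum_{\substack{i,j\in B(k,h,r)\\ i<j}}H_{ij}(t_{k-1},t_k)\Bigg]^+ .
\]
\end{corollary}

\begin{proof}
Take $K=N$ and $L_k=t_{N-k}$, and let $T_k$ consist of the multiples of $r^{N-k}$ in $[0,n]$. Both special cases of Lemma~\ref{lem:chain} apply. Condition \eqref{eq:side} gives $d\le2x/3$ and $M(t_N)\le x/6$. Expanding the variances, we find $\alpha_{N-k+1}^2\le2rv_k$ and $\beta_{N-k}^2\le2v_k$ for $1\le k\le N$. If $|X_j|\le t_N$ for all $j<n$ and $\max_{m<n}|S_m|>x$, then $W_d\big((S_m^{t_N})_{m<n}\big)>x/6$. Markov's inequality ends the proof.
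\end{proof}

\begin{remark}
Take $t_k=b_{r^k}$ and $x=\varepsilon b_{r^{N-1}}$. Condition (b) of \cite[Theorem 1]{Lita} implies \eqref{eq:side} for large $N$. The bound in that theorem has the same first term as ours, and its other terms add up to at least $C(r)\varepsilon^{-2}\sum_kv_ka_k^{-2}$, with weights satisfying $\sum_ka_k=O(b_{r^{N-1}})$. By H\"older's inequality,
\[
\Big(\sum_ka_k\Big)^2\sum_kv_ka_k^{-2}\ge\Big(\sum_kv_k^{1/3}\Big)^3\ge\Big(\sum_kv_k^{1/2}\Big)^2 .
\]
So Corollary~\ref{cor:blocks} implies that theorem for every choice of weights. When the $v_k$ are comparable, it gains a factor of order $N$.
\end{remark}

The control of fluctuations in \eqref{eq:W} leads to a bound for the $p$-variation.

\begin{corollary}\label{cor:var}
If $1<p<2$ and $X_1,\dots,X_n\in\mathscr L_p$, then
\[
\E\max_{0\le m_0<m_1<\dots\le n}\sum_l|S_{m_l}-S_{m_{l-1}}|^p\le C(p)\Bigg[\sum_{i=1}^n\E|X_i|^p+\sum_{i<j}\int_0^\infty t^{p-3}Q^*_{ij}(t)\dd t\Bigg].
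\]
For pairwise NQD variables, in particular for pairwise independent ones, the last sum vanishes.
\end{corollary}

\begin{proof}
For a set $B$ of indices put
\[
V_B(t)=\sum_{i\in B}\E g_t(X_i)^2+2\sum_{i,j\in B,\ i<j}Q_{ij}^*(t),
\]
and let $V=V_{\{1,\dots,n\}}$. Let $N(y)$ be the largest number of non-overlapping increments of $S$ of modulus above $y$.

Fix $x>0$. Cut $\{1,\dots,n\}$, from left to right, into maximal intervals $B$ such that $\sum_{i\in B}\E g_x(X_i)^2\le x^2$. This sum exceeds $x^2$ on the union of two neighbouring intervals, so there are at most $2V(x)/x^2$ cuts. Apply \eqref{eq:W} with $L=x$ to the variables $g_x(X_i)$, $i\in B$. Their function $M$ is at most $x^2/t$, so their levels satisfy $L_k\le2^{-k}x$. Hence the largest number of non-overlapping increments of $S^x$ within $B$ of modulus above $x$ has mean at most $Cx^{-2}(\sum_kV_B(2^{-k}x)^{1/2})^2$.

In a family of non-overlapping increments, at most one crosses a given cut. Moreover $\sum_BV_B\le V$, and the total variation of $S-S^x$ has mean at most $2M(x)$. Summing over $B$ by Minkowski's inequality, we obtain
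\[
\E N(2x)\le\frac{2M(x)}x+\frac C{x^2}\Big(\sum_{k\ge0}V(2^{-k}x)^{1/2}\Big)^2 .
\]
The maximum in the statement is at most $p\int_0^\infty y^{p-1}N(y)\dd y$. Minkowski's inequality for the measure $x^{p-3}\dd x$ bounds its mean by
\[
C(p)\int_0^\infty x^{p-2}M(x)\dd x+C(p)\Big(\sum_{k\ge0}2^{k(p-2)/2}\Big)^2\int_0^\infty t^{p-3}V(t)\dd t .
\]
Both $\int_0^\infty x^{p-2}(|u|-x)^+\dd x$ and $\int_0^\infty t^{p-3}g_t(u)^2\dd t$ are finite multiples of $|u|^p$, and the result follows.
\end{proof}

For independent summands this inequality goes back to Bretagnolle \cite{Bretagnolle}, and for martingales to Pisier and Xu \cite{PX}. Under pairwise independence, the corresponding bound for $\E|S_n|^p$ is in \cite{CBS}.

\subsection{Optimality of the inequality}

Call $\gamma\colon[0,\infty)\to[0,\infty)$ \emph{quasi-concave} if it is continuous and nondecreasing, $\gamma(0)=0$, and $\gamma(t)/t$ is nonincreasing. An example is $t\mapsto(n\E g_t(X)^2)^{1/2}$, the diagonal contribution in \eqref{eq:sigma} when all $X_i$ are distributed as $X$. In that case $M(t)=n\E(|X|-t)^+$, so $M$ and $\tau$ depend only on $n$ and the law of $X$.

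\begin{theorem}\label{thm:opt}
Let $x>0$, and let $X$ have median $0$ and satisfy $|X|\le x\le n\E|X|/4$. Let $\gamma$ be quasi-concave with $\gamma(t)^2\ge n\E g_t(X)^2$ for all $t$, and put
\[
R=\inf_{L>0}\Bigg\{\frac{M(L)}x+\frac1{x^2}\Big[\gamma(L)+\sum_{k\ge1}\gamma\big(L\wedge\tau(2^kx)\big)\Big]^2\Bigg\}.
\]
Then, with absolute constants,
\[
c\,(1\wedge R)\le\sup\Prob\Big\{\max_{1\le m\le n}|S_m|>x\Big\}\le C\,(1\wedge R),
\]
where the supremum is over all $X_1,\dots,X_n$ distributed as $X$ such that $\sigma(t,n)^2\le2\gamma(t)^2$ for all $t$. The lower bound is achieved by pairwise PQD variables satisfying
\begin{equation}\label{eq:budget}
\sum_{i\ne j}G_{ij}(t)\le\gamma(t)^2\qquad\text{for all }t>0 .
\end{equation}
\end{theorem}

For instance, take random signs, $1\le x\le n/4$ and $\gamma(t)^2=v(t\wedge1)^2$ with $v\ge n$. The supremum is then of order $1\wedge[vx^{-2}\log^2(n/x)]$.

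All our examples come from one construction. Let $X$ be any integrable random variable. Put $\bar F(u)=\Prob\{X>u\}$ and $q(v)=\inf\{u:\bar F(u)\le v\}$ for $0<v<1$, so that $q(v)>u$ if and only if $v<\bar F(u)$. Let $\psi_1,\dots,\psi_r$ be bounded functions on $(0,1)$ whose primitives $\Psi_l(v)=\int_0^v\psi_l$ are nonnegative and vanish at $1$. Put
\[
\phi_l=\Psi_l\circ\bar F,\qquad \Phi_l=\int_{\mathbb R}\phi_l(u)\dd u=\int_0^1q(v)\psi_l(v)\dd v,
\]
the last equality being Fubini's theorem. Let $\theta=(\theta_{il})_{i\le n,\,l\le r}$ be a centred random array with finitely many values such that
\begin{equation}\label{eq:theta}
1+\sum_l\theta_{il}\psi_l\ge0,\qquad \E\theta_{il}\theta_{jl}\ge0,\qquad \E\theta_{il}\theta_{jl'}=0\quad(l\ne l').
\end{equation}
Given $\theta$, let $U_1,\dots,U_n$ be independent, with densities $1+\sum_l\theta_{il}\psi_l$ on $(0,1)$, and set $X_i=q(U_i)$. Then $\Prob\{X_i>u\mid\theta\}=\bar F(u)+\sum_l\theta_{il}\phi_l(u)$. So each $X_i$ is distributed as $X$, and for $i\ne j$,
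\[
\Delta_{ij}(u,v)=\sum_l\E(\theta_{il}\theta_{jl})\,\phi_l(u)\phi_l(v)\ge0 .
\]
The $X_i$ are therefore pairwise PQD, and
\begin{equation}\label{eq:mix}
\sum_{i\ne j}G_{ij}(t)\le\sum_l\Big(\int_{-t}^t\phi_l\Big)^2\,\E\Big(\sum_i\theta_{il}\Big)^2,\qquad \E(S_m\mid\theta)=\sum_l\Phi_l\sum_{i\le m}\theta_{il}.
\end{equation}

\begin{lemma}\label{lem:ternary}
In this construction, suppose that $|\psi_l|\le1$, $\Phi_l>0$ and $\E|X|\le x$. Let $0=k_0<k_1<\dots<k_r$ be integers and $a_1,\dots,a_r$ positive numbers with
\begin{equation}\label{eq:room}
\sum_l(k_l-k_{l-1})a_l=18x,\qquad \sum_l\frac{2\cdot3^{k_l}a_l}{n\Phi_l}\le1 .
\end{equation}
For each $\delta\in[0,1]$ there is an array $\theta$ as above such that $\sum_l|\theta_{il}|\le1$ for all $i$,
\[
\sum_{i\ne j}G_{ij}(t)\le3\delta\sum_l\Big(\frac{a_l}{\Phi_l}\int_{-t}^t\phi_l\Big)^2\quad(t>0),\qquad\text{and}\qquad \Prob\Big\{\max_{m\le n}\E(S_m\mid\theta)\ge2x\Big\}\ge\frac\delta{10}.
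\]
\end{lemma}

\begin{proof}
Let $e_k(y)$ be the $k$th ternary digit of $y\in[0,1)$. Put $\Pi_k(y,y')=3^k$ if $y$ and $y'$ have the same first $k$ digits, and $\Pi_k(y,y')=0$ otherwise. For an integer $e$, let $\chi(e)\in\{-1,0,1\}$ be congruent to $e$ modulo $3$. Take independent variables $U,\eta,\epsilon_1,\dots,\epsilon_r$, where $U$ is uniform on $[0,1)$, $\eta$ is Bernoulli with mean $\delta$, and the $\epsilon_l$ are symmetric signs. Define
\[
\xi_k(y)=3\,\Pi_{k-1}(U,y)\,\chi\big(e_k(U)-e_k(y)\big),\qquad
\zeta_l(y)=\sqrt3\,\epsilon_l\,\Pi_{k_{l-1}}(U,y)+\sum_{k_{l-1}<k\le k_l}\xi_k(y).
\]
The variable $\xi_k(y)$ is nonzero only if $k$ is the first position at which the digits of $y$ and $U$ differ. Hence $|\zeta_l|\le2\cdot3^{k_l}$.

The $\xi_k(y)$ are martingale differences with respect to the digits of $U$. For digits $e,e'$, the mean of $\chi(e_k(U)-e)\chi(e_k(U)-e')$ is $I_{\{e=e'\}}-1/3$. Also $\E\,\Pi_k(U,y)\Pi_k(U,y')=\Pi_k(y,y')$. Therefore $\E\xi_k(y)\xi_k(y')=3(\Pi_k-\Pi_{k-1})(y,y')$, and telescoping gives
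\[
\E\zeta_l(y)=0,\qquad \E\zeta_l(y)\zeta_{l'}(y')=3\,\Pi_{k_l}(y,y')\,I_{\{l=l'\}} .
\]
Set
\[
\theta_{il}=\frac{\eta a_l}{\Phi_l}\int_{(i-1)/n}^{i/n}\zeta_l(y)\dd y .
\]
By \eqref{eq:room}, $\sum_l|\theta_{il}|\le1$, and \eqref{eq:theta} holds. The integral of $\Pi_k$ over the unit square is $1$, so $\E(\sum_i\theta_{il})^2=3\delta a_l^2/\Phi_l^2$. The covariance bound follows from \eqref{eq:mix}.

Next,
\[
\int_0^U\xi_k(y)\dd y=\sum_{0\le e<e_k(U)}\chi\big(e_k(U)-e\big)=I_{\{e_k(U)=1\}} .
\]
Thus $\sum_la_l\int_0^U\zeta_l=Y+Y'$, where $Y'$ is symmetric given $U$ and
\[
Y=\sum_la_l\,\#\{k:\ k_{l-1}<k\le k_l,\ e_k(U)=1\}.
\]
Since $0\le Y\le18x$ and $\E Y=6x$, we have $\Prob\{Y\ge3x\}\ge1/5$. So the event $\{\eta=1,\ Y+Y'\ge3x\}$ has probability at least $\delta/10$. On this event take $m=\lfloor nU\rfloor$. By \eqref{eq:mix}, \eqref{eq:room} and $\Phi_l\le\E|X|\le x$,
\[
\E(S_m\mid\theta)=\sum_la_l\int_0^{m/n}\zeta_l\ge3x-\sum_l\frac{2\cdot3^{k_l}a_l}n\ge2x .\qedhere
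\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The upper bound is \eqref{eq:main}. By \eqref{eq:sigma}, pairwise PQD variables distributed as $X$ and satisfying \eqref{eq:budget} belong to the class considered. We begin with two observations.

First, let $Y$ be a sum of independent centred variables bounded by $2x$, and let $v=\E Y^2$. Then $\Prob\{Y>-x\}\ge1/44$. For $v\le x^2/2$ this follows from Chebyshev's inequality. Otherwise $\E Y^4\le3v^2+4x^2v\le11v^2$, and H\"older's inequality gives
\[
(v/11)^{1/2}\le\E|Y|=2\E Y^+\le2\big(v\,\Prob\{Y>0\}\big)^{1/2}.
\]
Applying this conditionally on $\theta$, we get for the construction above
\begin{equation}\label{eq:transfer}
\Prob\Big\{\max_m|S_m|>x\Big\}\ge\frac1{44}\,\Prob\Big\{\max_m\E(S_m\mid\theta)\ge2x\Big\}.
\end{equation}

Second, let $w>0$, and let $\phi\ge0$ have integral $\Phi>0$ and be nondecreasing on $(-\infty,w)$. For $0<t<w$ we have $\int_{-t}^t\phi\le2\int_0^t\phi\le2(t/w)\Phi$. Since $\gamma$ is quasi-concave, it follows that
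\begin{equation}\label{eq:qc}
\frac{\gamma(w)}{\Phi}\int_{-t}^t\phi\le2\gamma(t)\qquad\text{for all }t>0 .
\end{equation}

By continuity there is $L\in(0,x)$ with $M(L)/x=\gamma(L)^2/x^2$. Call this positive number $\rho$. Put $M_\pm(t)=n\E(X^\pm-t)^+$ and
\[
u_k^\pm=\min\{t\ge0:M_\pm(t)\le32\cdot8^kx\},\qquad \Sigma=\max_{\pm}\sum_{k\ge1}\gamma(u_k^\pm).
\]
Since $\tau(2^{3k+6}x)\le u_k^+\vee u_k^-$, we have $\sum_{k\ge9}\gamma(\tau(2^kx))\le6\Sigma$. Therefore
\[
R\le\rho+x^{-2}\big(9\gamma(L)+6\Sigma\big)^2\le C\big(\rho+\Sigma^2/x^2\big).
\]
It suffices to give two examples satisfying \eqref{eq:budget}, one with probability at least $c(1\wedge\rho)$ and one with probability at least $c(1\wedge\Sigma^2/x^2)$. In each of them we are free to replace $X$ by $-X$.

\smallskip
\emph{First example.} Assume $M_+(L)\ge M(L)/2$, and let $s=\Prob\{X\ge L\}\in(0,1/2]$. Use a single function $\psi$, equal to $1$ on $(0,s)$ and to $-s/(1-s)$ on $[s,1)$. The corresponding $\phi$ equals $\bar F$ on $[L,\infty)$ and is nondecreasing on $(-\infty,L)$. In particular $n\Phi\ge M_+(L)\ge\rho x/2$. Since $q$ is nonincreasing and $0$ is a median, we also have
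\[
\Phi=\frac1{1-s}\Big(\int_0^sq-s\E X\Big)\ge s\,(2\E X^+-\E X)=s\E|X|\ge\frac{4sx}n .
\]
Let $\Theta=2x/(n\Phi)$ and $\delta=(1\wedge\rho)/32$. Let all $\theta_{i1}$ be the same random variable, equal to $\Theta$ with probability $\delta$ and to $-\delta\Theta/(1-\delta)$ otherwise. The two bounds on $\Phi$ give $\delta\Theta/(1-\delta)\le1$ and $\Theta s/(1-s)\le1$, so \eqref{eq:theta} holds. By \eqref{eq:mix} and \eqref{eq:qc},
\[
\sum_{i\ne j}G_{ij}(t)\le8\delta x^2\Big(\frac1\Phi\int_{-t}^t\phi\Big)^2\le\frac14\Big(\frac{\gamma(L)}\Phi\int_{-t}^t\phi\Big)^2\le\gamma(t)^2 .
\]
With probability $\delta$ we have $\E(S_n\mid\theta)=2x$, and \eqref{eq:transfer} applies.

\smallskip
\emph{Second example.} Assume $\Sigma=\sum_k\gamma(u_k^+)>0$. Group the finitely many $k\ge1$ with $u_k^+>0$ according to the integer $j$ for which $2^j<\gamma(u_k^+)\le2^{j+1}$. The groups are intervals. Keep either those with $j$ even or those with $j$ odd, so as to retain at least half of $\Sigma$. Let $k_1<\dots<k_r$ be the last elements of the groups kept, let $k_0=0$, and put $w_l=u_{k_l}^+$. Then
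\[
\gamma(w_{l+1})\le\tfrac12\gamma(w_l),\qquad M_+(w_l)=32\cdot8^{k_l}x,\qquad \Sigma':=\sum_l(k_l-k_{l-1})\gamma(w_l)\ge\tfrac14\Sigma .
\]
Quasi-concavity gives $w_{l+1}\le w_l/2$. The numbers $s_l=\Prob\{X\ge w_l\}\in(0,1/2]$ are nondecreasing. Moreover,
\[
ns_{l+2}w_{l+1}\ge M_+(w_{l+2})-M_+(w_{l+1})\ge7M_+(w_{l+1})\ge7ns_l(w_l-w_{l+1})\ge7ns_lw_{l+1},
\]
so $s_{l+2}\ge7s_l$.

Take $\psi_l=I_{(0,s_l)}-I_{(s_l,2s_l)}$, so that $\phi_l=[\bar F\wedge(2s_l-\bar F)]^+$. This function equals $\bar F$ on $[w_l,\infty)$ and is nondecreasing on $(-\infty,w_l)$. Hence $n\Phi_l\ge32\cdot8^{k_l}x$. Put $\lambda=18x/\Sigma'$ and $a_l=\lambda\gamma(w_l)\le18x$. Then \eqref{eq:room} holds, because $\frac{36}{32}\sum_{k\ge1}(3/8)^k<1$.

We claim that, for every $t>0$,
\[
\sum_l\Big(\frac{\gamma(w_l)}{\Phi_l}\int_{-t}^t\phi_l\Big)^2\le10\gamma(t)^2 .
\]
The terms with $w_l\le t$ contribute at most $\sum_{w_l\le t}\gamma(w_l)^2\le\frac43\gamma(t)^2$. A term with $w_l>t$ is nonzero only if $\phi_l(t)>0$, and then $s_l\le\bar F(t)<2s_l$. Since $s_{l+2}\ge7s_l$, there are at most two such terms. Each is at most $4\gamma(t)^2$ by \eqref{eq:qc}, which proves the claim.

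Apply Lemma~\ref{lem:ternary} with $\delta=1\wedge(30\lambda^2)^{-1}\ge c(1\wedge\Sigma^2/x^2)$. The claim gives \eqref{eq:budget}, and \eqref{eq:transfer} gives the required probability.
\end{proof}

\section{SLLN under covariance conditions}

Let $\omega$ be an increasing bijection of $[0,\infty)$ such that $\omega(t)/t$ is nondecreasing and $\omega(t)/t^p$ is nonincreasing for some $1\le p<2$. Let $b$ be its inverse, and put
\[
b_n=b(n),\qquad \Lambda_n=\log(2+n/b_n).
\]
The main example is $\omega(t)=t^p$, $b_n=n^{1/p}$. In general,
\begin{equation}\label{eq:b}
\lambda^{1/p}b(u)\le b(\lambda u)\le\lambda b(u)\qquad(\lambda\ge1).
\end{equation}
We say that $\{X_n\}$ is \emph{stochastically dominated} by $X$ if $\Prob\{|X_n|>t\}\le C\,\Prob\{|X|>t\}$ for all $n$ and $t>0$. From now on, constants may depend on this domination constant and on $\omega$, $X$ and $\varepsilon$.

\begin{theorem}\label{thm:slln}
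Let $\{X_n,\,n\ge1\}$ be stochastically dominated by $X$, where $\E\omega(|X|)<\infty$. Suppose that one of the following holds:

\medskip
\noindent\textnormal{(a)} $\displaystyle\sum_{n=2}^\infty\frac{\Lambda_n^2}{nb_n^2}\sum_{1\le i<j\le n}Q_{ij}^*(b_n)<\infty$;

\medskip
\noindent\textnormal{(b)} $\displaystyle\sum_{n=2}^\infty\frac1{b_n^2}\sum_{d=1}^{n-1}\sup_{i\ge1}Q_{i,i+d}^*(b_n)<\infty$.

\medskip
\noindent Then, for every $\varepsilon>0$,
\begin{equation}\label{eq:BK}
\sum_{n=1}^\infty\frac1n\,\Prob\Big\{\max_{1\le m\le n}|S_m|>\varepsilon b_n\Big\}<\infty,
\end{equation}
and $S_n/b_n\to0$ almost surely.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to $X_1,\dots,X_n$ with $x=\varepsilon b_n$ and $L=b_n$. We have
\begin{equation}\label{eq:tail}
M(t)\le Cn\E(|X|-t)^+\le\frac{Cnt}{\omega(t)}\,\E\,\omega(|X|)I_{\{|X|>t\}} .
\end{equation}
Thus $M(b_n)=o(b_n)$. For large $n$, the first term of \eqref{eq:main} may therefore be replaced by $Cn\Prob\{|X|>b_n\}$, whose contribution to \eqref{eq:BK} is at most $C\E\omega(|X|)$.

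For $0<t\le b_n$ we have $\omega(t)\ge n(t/b_n)^2$, so $M(t)\le Cb_n^2/t$. Hence there is an integer $\kappa$, independent of $n$, such that $L_{k+\kappa}\le2^{-k}b_n$ for all $k\ge0$. Also $M(0)\le Cn$, so $L_k=0$ for $k>C\Lambda_n$. By the monotonicity of $\sigma$ and \eqref{eq:sigma},
\[
J(\varepsilon b_n,b_n)\le C\sum_{0\le k\le C\Lambda_n}\sigma(2^{-k}b_n,2^{-k}n)\le C\sum_{k\ge0}\sqrt{D_{n,k}}+C\sum_{0\le k\le C\Lambda_n}\sqrt{\Gamma_{n,k}},
\]
where
\[
D_{n,k}=n\E g_{2^{-k}b_n}(X)^2,\qquad \Gamma_{n,k}=\sum_{\substack{1\le i<j\le n\\ j-i<2^{-k}n}}Q^*_{ij}(2^{-k}b_n).
\]
We must show that the last two sums over $k$ are square summable in $n$ with weights $1/(nb_n^2)$.

By \eqref{eq:b}, $\sum_n1\wedge(y/b_n)^2\le\sum_n1\wedge(\omega(y)/n)^{2/p}\le C\omega(y)$ for $y\ge0$. Consequently
\[
\sum_n\frac{D_{n,k}}{nb_n^2}\le C4^{-k}\,\E\omega(2^k|X|)\le C2^{k(p-2)},
\]
and Minkowski's inequality settles the first sum. The second sum is at most $C\Lambda_n\sqrt{\Gamma_{n,0}}$, which is enough under (a).

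Assume (b), and let $\Gamma_m=\sum_{1\le d<m}\sup_iQ^*_{i,i+d}(b_m)$, so that $\Gamma_1=0$. By \eqref{eq:b}, $\Gamma_{n,k}\le n\Gamma_m$ for $m=\lceil2^{-k}n\rceil$. Each $m\ge2$ arises from $2^k$ values of $n$, and these satisfy $b_n\ge2^{k/p-1}b_m$. Hence
\[
\sum_n\frac{\Gamma_{n,k}}{nb_n^2}\le4\cdot2^{k(1-2/p)}\sum_m\frac{\Gamma_m}{b_m^2},
\]
and Minkowski's inequality applies again. This proves \eqref{eq:BK}.

Since $b_{2n}\le2b_n$, \eqref{eq:BK} implies $\sum_N\Prob\{\max_{m\le2^N}|S_m|>2\varepsilon b_{2^N}\}<\infty$. Almost sure convergence follows from the Borel--Cantelli lemma.
\end{proof}

\subsection{An exact test for quadrant dependent random variables}

Condition (b) shows that no logarithm is needed when the covariances are controlled by the lag alone. For $b_n=n$ the factor $\Lambda_n$ in (a) is constant, in line with Birkel's strong law \cite{Birkel}. In general, $\Lambda_n^2$ is the correct factor for every nondegenerate marginal satisfying the moment condition.

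\begin{theorem}\label{thm:test}
Let $X$ be nondegenerate with $\E\omega(|X|)<\infty$, and let $\{v_n\}$ be a nondecreasing sequence of nonnegative numbers. The following are equivalent:

\medskip
\noindent\textnormal{(i)} $S_n/b_n\to0$ almost surely for every pairwise PQD sequence $\{X_n\}$ whose terms are distributed as $X$ and which satisfies $\sum_{1\le i<j\le n}G_{ij}(b_n)\le v_n$ for all $n$;

\medskip
\noindent\textnormal{(ii)} $\displaystyle\sum_{n=1}^\infty\frac{v_n\log^2(2+n/b_n)}{nb_n^2}<\infty$.
\end{theorem}

\begin{proof}
Since $Q^*_{ij}\le G_{ij}$, Theorem~\ref{thm:slln} shows that (ii) implies (i).

Suppose that (ii) fails. Put $c_N=\Lambda_{2^N}^2/b_{2^N}^2$ and $y_N=v_{2^N}-v_{2^{N-1}}$ for $N\ge1$. By \eqref{eq:b}, we have $\sum_Nc_Nv_{2^N}=\infty$ and $c_{N+l}\le(1+l)^22^{-l}c_N$ for $l\ge0$. Writing $v_{2^N}=v_1+y_1+\dots+y_N$ and changing the order of summation, we get
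\begin{equation}\label{eq:div}
\sum_Nc_Ny_N=\infty .
\end{equation}

Take $\psi=I_{(0,1/2)}-I_{(1/2,1)}$. The corresponding $\Phi=\int\bar F\wedge(1-\bar F)$ is positive, since $X$ is nondegenerate. Let $\varepsilon=\Phi/(108b_1)$, and for $n=2^N$ put
\[
x=\varepsilon b_n,\qquad k_1=\lfloor\log_3(3nb_1/b_n)\rfloor,\qquad a_1=\frac{18x}{k_1},\qquad \delta_N=1\wedge\frac{y_N}{3a_1^2}.
\]
As $b_n\le nb_1$, we have $k_1\ge1\vee c\Lambda_n$. Hence $\delta_N\ge c(1\wedge c_Ny_N)$, and $\sum_N\delta_N=\infty$ by \eqref{eq:div}. Condition \eqref{eq:room} holds with $r=1$, and $\E|X|\le x$ for large $N$.

For such $N$, Lemma~\ref{lem:ternary} provides a block of $2^N$ pairwise PQD variables distributed as $X$, with $\sum_{i\ne j}G_{ij}(t)\le y_N$ for all $t$. Place this block at the indices $2^N<i\le2^{N+1}$. Take the blocks independent, and fill the finitely many remaining places with independent copies of $X$. The resulting sequence is pairwise PQD, and for every $m$,
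\[
\sum_{1\le i<j\le m}G_{ij}(b_m)\le\sum_{N:\,2^N<m}y_N\le v_m .
\]

Let $\widetilde S_m=S_{n+m}-S_n$, $m\le n=2^N$, be the partial sums in one block, and let $\theta$ be its array. Given $\theta$, the summands are independent, and their laws are bounded by twice the law of $X$. Truncating at $b_n$ gives
\[
\E\Big(\big|\widetilde S_m-\E(\widetilde S_m\mid\theta)\big|\ \Big|\ \theta\Big)\le\big(2n\E g_{b_n}(X)^2\big)^{1/2}+4n\E(|X|-b_n)^+=o(b_n).
\]
For the second term we used \eqref{eq:tail}. For the first we used dominated convergence, since $ng_{b_n}(X)^2/b_n^2\le\omega(|X|)$ and $n/b_n^2\to0$.

By Lemma~\ref{lem:ternary} and Markov's inequality, $\Prob\{\max_m\widetilde S_m>\varepsilon b_{2^N}\}\ge\delta_N/20$ for large $N$. These events are independent, so almost surely infinitely many of them occur. Since $b_{2n}\le2b_n$, it follows that $\limsup_n|S_n|/b_n\ge\varepsilon/4$ almost surely. Thus (i) fails.
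\end{proof}

We finally return to condition \eqref{eq:old}, which comes from \cite[Corollary 4]{Lita}.

\begin{corollary}\label{cor:pqd}
Let $1<p<2$ and $X\in\mathscr L_p$. For nonnegative numbers $w_n$, consider the condition
\begin{equation}\label{eq:new}
\sum_{1\le i<j<\infty}\ \sum_{n=j}^\infty w_n\,n^{-1-2/p}\,G_{ij}(n^{1/p})<\infty .
\end{equation}

\noindent\textnormal{(i)} If $w_n=\log^2n$, then every pairwise PQD sequence that is stochastically dominated by $X$ and satisfies \eqref{eq:new} has $S_n/n^{1/p}\to0$ almost surely.

\medskip
\noindent\textnormal{(ii)} If $w_n=o(\log^2n)$ and $X$ is nondegenerate, then some pairwise PQD sequence with terms distributed as $X$ satisfies \eqref{eq:new} and has $\limsup_n|S_n|/n^{1/p}>0$ almost surely.
\end{corollary}

\begin{proof}
Take $\omega(t)=t^p$, so that $\Lambda_n$ is of order $\log n$. Part (i) follows from Theorem~\ref{thm:slln}(a).

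For (ii), choose $2\le n_1<n_2<\cdots$ such that $w_n\le2^{-l}\log^2n$ for $n\ge n_l$, and put
\[
v_n=\sum_{l:\,n_l\le n}\frac{n_l^{2/p}}{\log^2n_l}.
\]
The sum $\sum_{n\ge n_l}n^{-1-2/p}\log^2n$ is of order $n_l^{-2/p}\log^2n_l$. Therefore
\[
\sum_nv_n\,n^{-1-2/p}\log^2n=\infty,\qquad \sum_nv_nw_n\,n^{-1-2/p}\le C\sum_l2^{-l}<\infty .
\]
The sequence constructed for $\{v_n\}$ in the proof of Theorem~\ref{thm:test} has the required properties.
\end{proof}

\end{document}
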